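# Rare-Success Scaling by Counting Visits: A Short Proof for Rationale-Guided Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with verifiable rewards stalls when correct responses are rare. Phan et al. proved that adaptive hints overcome this in a two-response model. From initial success probability $p_0$, Rationale-Guided Policy Optimization (RGPO) reaches a fixed target in $O(\log(1/p_0))$ expected visits, whereas Group Relative Policy Optimization (GRPO) needs $\Omega(1/p_0)$. Their proof cuts time into blocks and compares the dependent blocks with independent trials. We show that it is enough to **count the visits spent at or above each hint level**. Two linear inequalities between the expected counts, each read off a single visit, give the upper bound. They also improve its explicit constant by a factor tending to $g_*+1$, where $g_*$ is the level at which hints become useful. The same inequalities at fixed times give the original tail bound, so the whole theorem is recovered under the original assumptions.

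## 1 Introduction

GRPO [2] learns from reward differences within a group of sampled responses. On a hard prompt the whole group is usually wrong, and the policy does not move. RGPO, introduced by Phan et al. [1], reacts to such a group by revealing more of a reference solution, and trains on guided responses that beat the unguided ones. The main theorem of [1] quantifies the benefit. Theorem 2 there states the two rates, and Appendix B.4 gives explicit mean and tail bounds.

The obstacle in the upper bound is that the hint level moves both up and down, while progress is guaranteed only when it is high. The proof in [1], the only earlier one we know of, has three stages:

1. A lemma bounds the conditional probability of progress over a block of consecutive visits.
2. The block indicators are compared with independent Bernoulli variables by stochastic domination.
3. The learning time is compared with a negative-binomial variable.

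None of these stages is needed for the rates. In expectation, a fixed fraction of the visits at level at least $j$ lead to level at least $j+1$. A fixed fraction of the visits at a useful level produce an accepted guided response. Only $O(\log(1/p_0))$ acceptances can occur before the target is reached, so every count is $O(\log(1/p_0))$. Our contributions are:

- We prove the main theorem of [1] by linearity of expectation, conditioning on only one visit at a time and using no auxiliary lemma.
- We sharpen the explicit mean bound from $(g_*+1)m/\beta$ to $(m+g_*)/\beta$, with $m$ and $\beta$ as in [1].
- We derive the binomial tail bound from the same one-visit inequalities (Appendix A).

## 2 Related Work

**Hints under sparse rewards.** Li et al. [3] give sampling bounds for learning with and without partial solutions. Liao et al. [4] analyze the probability that a GRPO group has mixed rewards, and strengthen hints when a group has no success. The model and theorem studied here are due to Phan et al. [1]. We keep their constants and their observations that failures raise the hint level and that $m$ acceptances suffice. The GRPO lower bound is their waiting-time argument, restated as a count.

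**Hitting times.** Writing a hitting time as a sum of visit counts is classical for absorbing Markov chains [5], and the summation step is the one used to prove Wald's identity. Our contribution is to apply this count to the hint level. Appendix A also slices a monotone quantity into bands, as in Wegener's fitness-level method [6]. Doerr [7] develops that method through stochastic domination. His Lemma 10 is a general form of the comparison invoked in [1].

## 3 Background

### 3.1 GRPO in the two-response model

A single prompt has one correct and one incorrect response. At visit $t=0,1,\ldots$, the policy has logit $z_t$ and is correct with probability $p_t=1/(1+e^{-z_t})$. For a group of size $k$ with $n$ correct responses, put

$$
\phi_k(n)=\frac{V}{\sqrt V+\epsilon},\qquad V=\frac nk\Big(1-\frac nk\Big),\qquad 0<n<k,
$$

and $\phi_k(0)=\phi_k(k)=0$, where $\epsilon\ge0$. GRPO with budget $b$ and learning rate $\eta>0$ draws $n_t\sim\operatorname{Binomial}(b,p_t)$ and sets $z_{t+1}=z_t+\eta\,\phi_b(n_t)$. It moves only on a *mixed* group, meaning $0<n_t<b$.

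### 3.2 RGPO in the two-response model

RGPO also keeps a hint level $g_t\in\{0,\ldots,N\}$. Let $\mathcal H_t$ be the history before visit $t$, including $z_t$ and $g_t$. Given $\mathcal H_t$, the number of correct unguided responses is $n_t\sim\operatorname{Binomial}(K,p_t)$, where $K\ge2$. The visit *fails* if $n_t=0$. After a failure $g_{t+1}=\min(g_t+1,N)$, and otherwise $g_{t+1}=\max(g_t-1,0)$.

When $g_t>0$, RGPO draws $K_g$ further responses with the hint. An *acceptance* $A_t$ occurs if the visit fails and one of these is correct. The update is

$$
z_{t+1}=z_t+\eta\big[\phi_K(n_t)+\lambda_t\mathbf 1_{A_t}(1-p_t)\big],\qquad \lambda_t\ge\lambda_{\min}>0. \tag{1}
$$

In particular, the logit never decreases.

## 4 Methodology: Counting Visits by Hint Level

### 4.1 Problem setup

Fix $0<p_0<\tau<1$ and write $z_*=\log(\tau/(1-\tau))$. Let $T$ be the first $t$ with $p_t\ge\tau$ under RGPO. Let $T'$ be the corresponding time for GRPO with the same budget $b=K+K_g$.

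**Useful-hint condition.** As in [1], assume there are $g_*\in\{1,\ldots,N\}$ and $c\in(0,1]$ such that

$$
\Pr(A_t\mid\mathcal H_t,\ n_t=0)\ge c\qquad\text{whenever } p_t<\tau \text{ and } g_t\ge g_*. \tag{2}
$$

**Constants.** Set

$$
f=(1-\tau)^K,\quad \ell=g_*+1,\quad \beta=f^{\ell}c,\quad d=\eta\lambda_{\min}(1-\tau),\quad m=\Big\lceil\frac{z_*-z_0}{d}\Big\rceil .
$$

At a visit $t<T$ we have $1-p_t>1-\tau$. The definitions therefore give, conditionally on $\mathcal H_t$:

- **(a)** The visit fails with probability at least $f$. For $j<g_*$, a failure with $g_t\ge j$ gives $g_{t+1}\ge j+1$.
- **(b)** If $g_t\ge g_*$, an acceptance has probability at least $fc$.
- **(c)** An acceptance raises the logit by at least $d$.

### 4.2 Learning time under sparse rewards

**Theorem 1 (Expected learning time).** *Under (1) and (2),*

$$
\mathbb E[T]\le\frac{m+g_*}{\beta}\le\frac{\ell m}{\beta},
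\qquad
\mathbb E[T']\ge\frac1{1-(1-p_0)^b-p_0^b}\ge\frac1{bp_0}.
$$

*Hence, as $p_0\downarrow0$ with $K,K_g,g_*,\tau,\eta,\lambda_{\min},c$ fixed, $\mathbb E[T]=O(\log(1/p_0))$ and $\mathbb E[T']=\Omega(1/p_0)$.*

**Proof.** Let

$$
v_j=\sum_{t\ge0}\Pr(t<T,\ g_t\ge j)\in[0,\infty]
$$

be the expected number of visits before $T$ at level at least $j$, so that $v_0=\mathbb E[T]$. By (a), for $j<g_*$, a failed visit counted in $v_j$ is followed either by a visit counted in $v_{j+1}$ or by visit $T$. The latter happens at most once. By (c), at most $m$ visits before $T$ are acceptances. Summing the probability bounds in (a) and (b) over $t$ thus gives

$$
f\,v_j\le v_{j+1}+1\quad(0\le j<g_*),\qquad\qquad fc\,v_{g_*}\le m. \tag{3}
$$

Since $f\le1$, the first inequalities yield $f^{g_*}v_0\le v_{g_*}+g_*$. Multiplying by $fc\le1$ gives $\beta\,\mathbb E[T]\le m+g_*\le\ell m$. The rate follows from $z_*-z_0\le z_*+\log(1/p_0)$.

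For GRPO, a visit with $p_t=p_0$ has a mixed group with conditional probability $q=1-(1-p_0)^b-p_0^b\le bp_0$. The expected number of such mixed groups before $T'$ is therefore at most $q\,\mathbb E[T']$. If $\mathbb E[T']<\infty$, at least one occurs almost surely, because the policy must leave $p_0$. Hence $q\,\mathbb E[T']\ge1$. $\square$

## 5 Conclusion

The logarithmic learning time of RGPO follows from the two inequalities in (3). The first says that the scheduler cannot spend much time at low hint levels without spending a proportional time at high ones. The second says that the time at high levels is limited by the distance the logit has to travel. Since every acceptance is counted, rather than at most one per block, the shorter argument also gives the smaller constant.

## References

[1] H. Phan, M. Pham, C. Pham, C. Hegde, T. Le, and Q. Lei. Rationale-Guided Policy Optimization: Learning to reason with adaptive rationale scaffolding. arXiv:2610.07342, 2026.

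[2] Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

[3] J. Li, H. Lin, H. Lu, K. Wen, Z. Yang, J. Gao, Y. Wu, and J. Zhang. QuestA: Expanding reasoning capacity in LLMs via question augmentation. arXiv:2507.13266, 2025.

[4] B. Liao, H. Dong, X. Xu, C. Monz, and J. Bian. Self-hinting language models enhance reinforcement learning. arXiv:2602.03143, 2026.

[5] J. G. Kemeny and J. L. Snell. *Finite Markov Chains*. Van Nostrand, 1960.

[6] I. Wegener. Theoretical aspects of evolutionary algorithms. In *ICALP*, 2001.

[7] B. Doerr. Better runtime guarantees via stochastic domination. arXiv:1801.04487, 2018.

[8] M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

## A Tail Analysis of the Learning Time

The explicit form of the theorem in [1] has one further assertion, a tail bound. To obtain it, we write (3) without summing over time.

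**Theorem 2 (Tail of the learning time).** *Under (1) and (2), for every integer $n\ge0$ and $X_n\sim\operatorname{Binomial}(n,\beta)$,*

$$
\Pr(T>\ell n)\le\Pr(X_n<m).
$$

*If $n\beta>m$, the right side is at most $\exp\!\big(-(n\beta-m)^2/(2n\beta)\big)$.*

**Proof.** Let $F_t(x)=\Pr(z_t<x)$. Fix $t$ and $x\le z_*$, and for $0\le j\le g_*$ put

$$
u_j=\Pr(x-d\le z_{t+j}<x,\ g_{t+j}\ge j),\qquad e_j=F_{t+j}(x)-F_{t+j+1}(x).
$$

As the logit never decreases, $e_j$ is the probability that visit $t+j$ takes it from below $x$ to at least $x$. Visits with logit in the band $[x-d,x)$ precede $T$. The logit can leave this band only by such a crossing, and by (c) an acceptance forces one. So (a) and (b) give

$$
f\,u_j\le u_{j+1}+e_j\quad(0\le j<g_*),\qquad\qquad fc\,u_{g_*}\le e_{g_*}.
$$

Combining these as we combined (3) gives $\beta u_0\le e_0+\dots+e_{g_*}=F_t(x)-F_{t+\ell}(x)$. Since $u_0=F_t(x)-F_t(x-d)$, this reads

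$$
F_{t+\ell}(x)\le(1-\beta)F_t(x)+\beta F_t(x-d)\qquad(x\le z_*). \tag{4}
$$

The functions $G_n(x)=\Pr(z_0+dX_n<x)$ satisfy $G_0=F_0$ and Pascal's rule $G_{n+1}(x)=(1-\beta)G_n(x)+\beta G_n(x-d)$. By induction, $F_{\ell n}(x)\le G_n(x)$ for all $x\le z_*$. Therefore

$$
\Pr(T>\ell n)=F_{\ell n}(z_*)\le G_n(z_*)=\Pr(X_n<m).
$$

The last claim is the Chernoff bound $\Pr\big(X_n\le(1-s)n\beta\big)\le e^{-s^2n\beta/2}$ for $0<s<1$ [8, Theorem 4.5], with $s=1-m/(n\beta)$. $\square$

## B Limitations

The simplification concerns the RGPO upper bounds, since the GRPO lower bound was already elementary. Windows of $\ell$ visits are absent from Theorem 1 but remain in (4), which is an unconditional counterpart of the block lemma of [1]. An estimate of this kind is part of the tail statement itself, whose case $m=n=1$ says $\Pr(T\le\ell)\ge\beta$. Like the original theorem, both results concern only the two-response model, and the factor $1/\beta$ remains exponential in $K\ell$.
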